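# Minimax Sample Complexity of Nonparametric Causal Discovery with Hidden Confounding, with and without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many interventional samples are needed to decide whether two dependent $d$-dimensional continuous variables are related by $A\to B$, by $B\to A$, or by a hidden confounder. Suppose that the mutual information exceeds $\epsilon$ and that the densities are $\beta$-Hölder and bounded away from zero. Jamshidi, Akbari and Kiyavash (2025) showed that $O(\epsilon^{-\max\{2,\,1+d/(2\beta)\}}\log(1/\delta))$ samples suffice for error probability $\delta$. We prove that the minimax rate is $\epsilon^{-1-d/(4\beta)}\log(1/\delta)$, even with adaptive interventions and any amount of observational data. We then remove the lower bound on the densities. Closeness testing in KL divergence becomes impossible, but causal discovery does not, and we find its minimax rate for every smoothness, error probability and number of observational samples. No logarithmic gaps remain.

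## 1 Introduction

When two variables $A$ and $B$ are dependent, which of them, if either, is the cause? The three basic explanations are

$$A\to B,\qquad B\to A,\qquad A\leftarrow U\to B\quad(U\text{ hidden}).$$

All three can produce the same joint distribution, so they have to be separated by experiments. Setting $A$ to a chosen value can move the distribution of $B$ only under the first explanation. Experiments are usually the expensive part of a study, and we ask how many are needed.

Jamshidi, Akbari and Kiyavash (2025) gave the first answer for multidimensional continuous variables. Put $r=d/\beta$ and $\ell=\log(1/\delta)$. Their algorithm uses $O(\ell\epsilon^{-\tau})$ samples, where $\tau=\max\{2,1+r/2\}$. They give no lower bound, and they require *positivity*: all densities must be bounded below by a constant. This excludes any model in which a density vanishes somewhere, for instance because an intervention shifts its support.

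Their reduction to KL closeness testing cannot work without positivity. If $q$ vanishes on an open subset of the unit cube and $p=(1-t)q+t$, then $D_{\rm KL}(p\|q)=\infty$, although $p$ and $q$ become indistinguishable as $t\downarrow0$.

We settle the problem both with and without positivity. The table shows the number of interventional samples at constant $\delta$, given $n$ observational samples.

| Setting | Interventional samples | Case $\beta=d$ |
|---|---|---|
| Positivity, Jamshidi et al. (2025) | $O(\epsilon^{-\max\{2,\,1+r/2\}})$ | $\epsilon^{-2}$ |
| Positivity, any $n$ | $\Theta(\epsilon^{-1-r/4})$ | $\epsilon^{-5/4}$ |
| No positivity, $n=0$ | $\Theta\big(\epsilon^{-\frac{(4+r)(1+r)}{2(2+r)}}\big)$ | $\epsilon^{-5/3}$ |
| No positivity, $n\ge\epsilon^{-1-r}$ | $\Theta(\epsilon^{-1-r/2})$ | $\epsilon^{-3/2}$ |

**Contributions.**

(i) Under positivity, we lower the exponent $\tau$ for every $\beta$ and $d$ and prove a matching lower bound. The factor $\log(1/\delta)$ is necessary. In two-sample testing, by contrast, the leading term grows only as $\sqrt{\log(1/\delta)}$.

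(ii) Without positivity, we determine the entire trade-off between observational and interventional samples, jointly in $\epsilon$ and $\delta$.

(iii) For this purpose we construct a density estimator with exponential concentration in $\chi^2$ divergence, valid for all $\beta>0$ and for densities that may vanish. We also bound mutual information by weighted $L_2$ distances without losing a factor $\log(1/\epsilon)$.

**Outline of the paper.** Section 2 fixes notation. Section 3 presents the estimator and a closeness test built on it. Section 4 states the main theorem and analyzes the algorithm. Appendix A contains the deferred proofs for the upper bounds, and Appendix B proves the lower bounds.

### 1.1 Related Work

**Finite-sample causal discovery.** Acharya et al. (2023) studied the three-way problem on finite domains and found a trade-off between the two kinds of data. Like them and Jamshidi et al. (2025), we search for an informative intervention with the multiscale strategy of Levin (1985); see also Goldreich (2014). Testing a collection of discrete distributions in the query model is closely related (Levi, Ron and Rubinfeld, 2013; Diakonikolas and Kane, 2016). More recently, Lungu et al. (2026) compared the two kinds of data in Bayesian linear Gaussian models. We know of no earlier lower bound for the nonparametric problem, and of no guarantee for it without positivity.

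**Closeness testing.** The $L_2$ testing rates for Hölder densities are classical (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018). Gerber, Han and Polyanskiy (2023) found the optimal dependence on $\delta$ under total variation separation. Our *upper* bound under positivity amounts to combining a classical $L_2$ test with Levin's strategy. The substance of this paper is in the lower bounds and in the case without positivity. Gerber and Polyanskiy (2022) treat goodness of fit under Hellinger separation for $\beta\le1$. Seyfried, Sen and Tomamichel (2025) test discrete mutual information from observational data, optimally up to polylogarithmic factors.

**Small densities.** For $d=1$, the level $n^{-\beta/(\beta+1)}$ is a known threshold in the estimation of small densities. The associated pointwise rates fail on Hölder classes with $\beta>2$ (see Ray and Schmidt-Hieber, 2018), so we use an integrated guarantee. Learning in $\chi^2$ before testing is an idea of Acharya, Daskalakis and Kamath (2015). Our regularization is a variant of Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Our lower bounds combine Ingster's random signs with the device of hiding light elements among heavy ones (Batu et al., 2000; Chan et al., 2014; Diakonikolas and Kane, 2016).

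## 2 Background

We work on $\mathcal X=[0,1]^d$. The letters $c,C$ denote positive constants whose values may change between occurrences. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\beta,d,L$ and, under positivity, on $p_{\min}$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$.

**Definition 1 (Hölder class).** Let $\underline\beta=\lceil\beta\rceil-1$. A function belongs to $\Sigma(\beta,L)$ if its partial derivatives of orders $0,\dots,\underline\beta$ are bounded by $L$ and those of order $\underline\beta$ are $(\beta-\underline\beta)$-Hölder with constant $L$.

A *weight* is a measurable function $w$ on $\mathcal X$ that lies between two positive numbers. Write $\|f\|_w^2=\int f^2/w$.

Let $k$ be the $d$-th power of an integer, and split $\mathcal X$ into $k$ equal cubes. Let $V_k$ be the space of functions that are polynomials of degree at most $\underline\beta$ on each cube. Its dimension is $Dk$, where $D=D(\beta,d)$. Given $(w,k)$, let $\phi=(\phi_1,\dots,\phi_{Dk})$ be a $\|\cdot\|_w$-orthonormal basis of $V_k$ with each member supported on one cube, and let $\Pi$ be the orthogonal projection onto $V_k$. Define

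$$\Phi=\phi/w,\qquad \mathbf S(p)=\int\Phi\Phi^\top p .$$

Then $\Pi f=\phi^\top\int\Phi f$. Taylor's theorem on each cube gives

$$\|f-\Pi f\|_w^2\le \frac{C_0\,k^{-2/r}}{\inf w}\qquad\text{for all }f\in\Sigma(\beta,2L).\tag{1}$$

We also use Talagrand's inequality in the form of Bousquet (2002), applied to linear functionals of norm at most one.

**Proposition 2.** Let $Y_1,\dots,Y_N$ be i.i.d. random vectors with $|Y_i|\le b$ and $\mathbf S=\mathbb EY_1Y_1^\top$. For $x>0$, with probability at least $1-e^{-x}$,

$$\Big|\frac1N\sum_iY_i-\mathbb EY_1\Big|^2\le C\Big(\frac{\operatorname{tr}\mathbf S+x\|\mathbf S\|_{\rm op}}{N}+\frac{b^2x^2}{N^2}\Big),$$

where $C$ is an absolute constant.

### 2.1 Causal preliminaries

The variables $A,B\in\mathcal X$ follow a structural causal model with one of the three structures above. Write $P_a(B)$ for the law of $B$ under $do(A=a)$, and define $P_b(A)$ likewise. Let $p_a$ and $q$ be the densities of $P_a(B)$ and $P(B)$.

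If $A\not\to B$, then $p_a=q$ for all $a$. If $A\to B$, then $p_a$ is the conditional density of $B$ given $A=a$, so

$$q=\mathbb E\,p_A,\qquad I(A;B)=\mathbb E\,D_{\rm KL}(p_A\|q).\tag{2}$$

An *$(n,m)$-algorithm* receives $n$ i.i.d. observational pairs and then performs at most $m$ interventions, each of which returns one independent sample. It may be randomized, and it may choose the variable and the value of each intervention adaptively.

## 3 Exponential Concentration for Density Estimation in $\chi^2$ Divergence

A small difference $p-q$ matters most where $q$ is small. We therefore look for a weight $g$ for which $\|q-g\|_g^2=\int(q-g)^2/g$ is small. The first step is to show that adding a little mass to any weight makes its features bounded.

**Lemma 3 (Regularization).** For every weight $g$, every $t>0$ and every grid size $k$, there is a weight $w=\operatorname{Reg}(g,t,k)\ge g+t$ with the following properties. The features of $(w,k)$ satisfy $|\Phi|^2\le k/t$, and every bounded density $p$ satisfies

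$$\|p-w\|_w^2\le\|p-g\|_g^2+(D+1)t,\tag{3}$$

$$\|\mathbf S(p)\|_F\le\sqrt{Dk}\,\big(1+\|p-w\|_w/\sqrt t\big).\tag{4}$$

Our estimator alternates this regularization with a weighted projection estimate, halving the target error at each step.

**Theorem 4.** Let $0<\lambda\le1$ and $x\ge1$. There is an estimator that uses at most $\lambda^{-1-r}+x\lambda^{-1-r/2}$ samples and, for every density $q\in\Sigma(\beta,L)$, returns a weight $g$ such that

$$\Pr\big(\|q-g\|_g^2>C_1\lambda\big)\le e^{-x}.$$

Both results are proved in Appendix A.

### 3.1 A Weighted Closeness Test

Fix $(w,k)$ and $\gamma>0$. Draw two independent batches, each containing $s$ samples from $p$ and $s$ from $q$. For batch $i$, let $Z_i$ be the difference between the two empirical means of $\Phi$. The test $\mathrm{CT}(w,k,\gamma)$ rejects if $T=\langle Z_1,Z_2\rangle>\gamma/4$.

**Lemma 5.** Let $q\in\Sigma(\beta,L)$ be a density. Suppose that the right side of (1) is at most $\gamma/2$, and that

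$$\|\mathbf S(p)\|_F\le C_2\sqrt k\,\big(1+\|p-q\|_w/\sqrt\gamma\big)\quad\text{for all densities }p\in\Sigma(\beta,L).\tag{5}$$

Take $s=\lceil600C_2\sqrt k/\gamma\rceil$. For such $p$, the test rejects with probability at most $1/4$ if $p=q$, and with probability at least $3/4$ if $\|p-q\|_w^2\ge\gamma$.

*Proof.* Let $\mu$ and $\Gamma$ be the mean and covariance of $Z_1$, and let $y=\max\{\gamma,\|p-q\|_w^2\}$. Then $|\mu|^2=\|\Pi(p-q)\|_w^2\le y$. Since $0\preceq\Gamma\preceq(\mathbf S(p)+\mathbf S(q))/s$, condition (5) gives $\|\Gamma\|_F\le y/200$. Hence

$$\mathbb ET=|\mu|^2,\qquad \operatorname{Var}T=2\mu^\top\Gamma\mu+\|\Gamma\|_F^2\le y^2/64 .$$

By Chebyshev's inequality, $\big|T-|\mu|^2\big|<y/4$ with probability at least $3/4$. If $p=q$, then $\mu=0$ and $y=\gamma$. If $\|p-q\|_w^2\ge\gamma$, then $|\mu|^2\ge y-\gamma/2\ge y/2$ by (1). ∎

## 4 The Sample Complexity of Determining Causal Relationships

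**Assumption 1 (Smoothness).** The densities of $P(A)$, $P(B)$, $P_a(B)$ and $P_b(A)$ belong to $\Sigma(\beta,L)$ for all $a,b$.

**Assumption 2 (Dependence).** $I(A;B)>\epsilon$.

**Assumption 3 (Positivity).** The densities in Assumption 1 are at least $p_{\min}$.

These are the conditions used in the analysis of Jamshidi et al. (2025). Let $m_+(n,\epsilon,\delta)$ be the least $m$ for which some $(n,m)$-algorithm finds the structure with probability at least $1-\delta$ in every model satisfying Assumptions 1–3. Define $m_0(n,\epsilon,\delta)$ in the same way, using only Assumptions 1 and 2.

**Theorem 6 (Main theorem).** Fix $\beta>0$, $d\ge1$, $L\ge L_0(\beta,d)$ and $p_{\min}\in(0,1/2]$. There is $\epsilon_0>0$ such that the following holds uniformly over $0<\epsilon\le\epsilon_0$, $0<\delta\le1/4$ and $n\ge0$. With $r=d/\beta$, $\ell=\log(1/\delta)$ and $W=\ell\,\epsilon^{-2-r/2}$,

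$$\text{(a)}\qquad m_+(n,\epsilon,\delta)\asymp\frac{\ell}{\epsilon^{1+r/4}},$$

$$\text{(b)}\qquad m_0(n,\epsilon,\delta)\asymp\frac{\ell}{\epsilon^{1+r/2}}+\min\Big\{W^{\frac{1+r}{2+r}},\ \frac{W}{n^{1/(1+r)}}\Big\}.$$

For $n=0$ the minimum is its first entry.

The condition $L\ge L_0$ is needed only for the lower bounds. Some such condition is unavoidable in (b), since a density with Hölder norm close to one is automatically bounded below.

It is convenient to write the rate in (b) as $W\lambda_\star$, where

$$\lambda_\star=\max\Big\{\epsilon,\ \min\big\{W^{-1/(2+r)},\,n^{-1/(1+r)}\big\}\Big\}\in[\epsilon,\sqrt\epsilon].\tag{6}$$

Assumption 1 places no smoothness condition on $a\mapsto p_a$. The next result shows that adding one does not reduce the total number of samples.

**Theorem 7 (Total sample size).** In the setting of Theorem 6, the least achievable value of $n+m$ is of order $m_+(0,\epsilon,\delta)$ with positivity and of order $m_0(0,\epsilon,\delta)$ without it. If $\ell\le\epsilon^{-1/(3\beta)}$, this remains true when the joint density of $(A,B)$ is also required to lie in $\Sigma(\beta,L)$ on $[0,1]^{2d}$.

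### 4.1 Testing the Edge $A\to B$

By (2), $p_A$ can greatly exceed $q$ at a given point only with small probability. The following lemma uses this fact in place of positivity. Its proof is in Appendix A.

**Lemma 8.** Suppose that $A\to B$. Let $w$ be a weight, and let $E\subseteq\mathcal X$ satisfy $\pi=\Pr(A\in E)>0$. If $\|p_a-q\|_w^2\le\gamma$ for all $a\in E$, then

$$\mathbb E\big[D_{\rm KL}(p_A\|q)\mid A\in E\big]\le4\log(2e/\pi)\,\big(\gamma+\sqrt\gamma\,\|q-w\|_w\big).$$

**Sampling.** Fix any $b_0\in\mathcal X$. As in Jamshidi et al. (2025), we draw candidate values $a$ from $P_{b_0}(A)$, which equals $P(A)$ when $A\to B$. Drawing a fresh candidate $a$ and then sampling from $P_a(B)$ gives a sample from $q$ under all three structures. Thus a sample from $q$ costs at most two interventions.

**Parameters.** Let $c_0\in(0,1)$ be a small constant.

- With positivity, set $\lambda=1$ and $\gamma_0=c_0\epsilon$.
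- Without positivity, set $\lambda=\lambda_\star$ and $\gamma_0=c_0\epsilon^2/\lambda$.

Let $\gamma_j=2^j\gamma_0$ and $\pi_j=2^{-(j+1)(1+r/8)}$. Let $J$ be the first index with $\gamma_J>L^2$. For $j\le J$, let $k_j$ be the least grid size with $C_0k_j^{-2/r}\le\lambda\gamma_j/2$. Then $k_j\le C(\lambda\gamma_j)^{-r/2}$.

With positivity, take $w_j\equiv1$. Then $\mathbf S(p)\preceq L\cdot\mathrm{Id}$, so (5) holds.

Without positivity, compute $g$ once by Theorem 4 with $x=\log(4/\delta)$, and take $w_j=\operatorname{Reg}(g,\lambda+\gamma_j,k_j)$. For the rest of this subsection we condition on a value of $g$ with $\|q-g\|_g^2\le C_1\lambda$. By (3),

$$\|q-w_j\|_{w_j}^2\le C(\lambda+\gamma_j).\tag{7}$$

Now (4) and the triangle inequality give (5).

In both cases $w_j\ge\lambda$, so Lemma 5 applies to every $(w_j,k_j,\gamma_j)$.

**Lemma 9.** If $A\to B$ and $c_0$ is small enough, then some $j<J$ satisfies

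$$\Pr\big(\|p_A-q\|_{w_j}^2\ge\gamma_j\big)\ge\pi_j .$$

*Proof.* Suppose not. Since $w_J\ge1$, we have $\|p_a-q\|_{w_J}^2\le L^2<\gamma_J$ for all $a$. Let $E_j$ be the set of $a$ for which $j$ is the first index with $\|p_a-q\|_{w_j}^2<\gamma_j$. The sets $E_0,\dots,E_J$ partition $\mathcal X$, and our supposition gives $\Pr(A\in E_j)\le2^{-j(1+r/8)}$.

With positivity, $D_{\rm KL}(p_a\|q)\le\int(p_a-q)^2/q\le\gamma_j/p_{\min}$ on $E_j$. Hence $I(A;B)\le Cc_0\epsilon\sum_j2^{-jr/8}$.

Without positivity, (7) and $\lambda\ge\epsilon$ give

$$\gamma_j+\sqrt{\gamma_j}\,\|q-w_j\|_{w_j}\le C2^j\big(\gamma_0+\sqrt{\gamma_0\lambda}\big)\le C2^j\sqrt{c_0}\,\epsilon .$$

The function $\pi\log(2e/\pi)$ increases on $(0,1]$. Lemma 8 therefore gives $I(A;B)\le C\sqrt{c_0}\,\epsilon\sum_j(j+1)2^{-jr/8}$.

Both series converge and $C$ does not depend on $c_0$. For small $c_0$ this contradicts Assumption 2. ∎

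> **Algorithm 1: one round of the test for $A\to B$**
>
> For $j=0,\dots,J-1$:
>
> 1. Draw $\lceil3/\pi_j\rceil$ independent candidates $a\sim P_{b_0}(A)$.
> 2. For each candidate, run $\mathrm{CT}(w_j,k_j,\gamma_j)$ on $(p_a,q)$ independently $\lceil8\log(2^{j+6}/\pi_j)\rceil$ times.
> 3. If more than half of the runs reject for some candidate, return $A\to B$.
>
> If no level has returned, return $A\not\to B$.

**Sample count.** One round uses at most

$$C\sum_{j<J}\frac{j+1}{\pi_j}\cdot\frac{\sqrt{k_j}}{\gamma_j}\le C\lambda^{-r/4}\gamma_0^{-1-r/4}\sum_{j\ge0}(j+1)2^{-jr/8}$$

interventions. This is $O(\epsilon^{-1-r/4})$ with positivity and $O(\lambda_\star\epsilon^{-2-r/2})$ without it.

**Error analysis.** Consider a candidate at level $j$ with $p_a=q$ or with $\|p_a-q\|_{w_j}^2\ge\gamma_j$. By Lemma 5 and Hoeffding's inequality, its majority vote is wrong with probability at most $2^{-j-6}\pi_j$.

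If $A\not\to B$, the round therefore errs with probability at most $\sum_j(4/\pi_j)2^{-j-6}\pi_j\le1/8$. If $A\to B$, then at the level given by Lemma 9 some candidate has $\|p_a-q\|_{w_j}^2\ge\gamma_j$, except with probability $e^{-3}$. The round errs with probability at most $e^{-3}+2^{-6}<1/8$.

### 4.2 The Complete Algorithm

*Proof of the upper bounds in Theorems 6 and 7.* Take the majority of $\lceil8\log(4/\delta)\rceil$ independent rounds, all with the same weights. Including the failure probability of Theorem 4, this decides whether $A\to B$ with error at most $\delta/2$. Test $B\to A$ in the same way. Output an edge if one is found, and otherwise output the confounded structure. The total error is at most $\delta$.

The rounds use $O(\ell\epsilon^{-1-r/4})$ interventions with positivity and $O(W\lambda_\star)$ without it. In the second case we must also supply the samples for Theorem 4. By (6),

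$$\lambda_\star^{-1-r}\le\max\{n,W\lambda_\star\},\qquad \ell\lambda_\star^{-1-r/2}\le W\epsilon\le W\lambda_\star .$$

So the $n$ observational samples and $O(W\lambda_\star)$ further interventions suffice. ∎

### 4.3 Why the Bounds Cannot Be Improved

Two effects drive the proofs in Appendix B.

First, split the values of $A$ into about $\ell$ groups, of which an unknown half affect $B$. An algorithm that spends too little on half of the groups misses the edge with probability $e^{-O(\ell)}$. This forces the factor $\ell$.

Second, without positivity the effect can be confined to regions where $q$ is of order $\epsilon$, interspersed with regions where $q$ is of order $\lambda_\star$. The available samples are too few to tell the two kinds of region apart, so the second kind adds noise to every test.

## 5 Conclusion

We have found the minimax number of interventions for bivariate causal discovery over Hölder classes, as a function of the dependence strength, the error probability and the observational sample size. Under positivity, observational data do not change its order. Without positivity they can save a polynomial factor, by revealing where the marginal densities are small. We have not determined the rate when $p_{\min}$ tends to zero with $\epsilon$, nor the trade-off for very large $n$ when $p_a$ is also smooth in $a$.

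## References

- J. Acharya, S. Bhadane, A. Bhattacharyya, S. Kandasamy, Z. Sun (2023). Sample complexity of distinguishing cause from effect. *AISTATS*.
- J. Acharya, C. Daskalakis, G. Kamath (2015). Optimal testing for properties of distributions. *NeurIPS*.
- E. Arias-Castro, B. Pelletier, V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametric Statistics*.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White (2000). Testing that distributions are close. *FOCS*.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- S. Chan, I. Diakonikolas, G. Valiant, P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- M. Cohen, R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- I. Diakonikolas, D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
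- P. Gerber, Y. Han, Y. Polyanskiy (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- P. Gerber, Y. Polyanskiy (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
- O. Goldreich (2014). On multiple input problems in property testing. *RANDOM*.
- Yu. Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
- F. Jamshidi, S. Akbari, N. Kiyavash (2025). Sample complexity of nonparametric closeness testing for continuous distributions and its application to causal discovery with hidden confounding. arXiv:2503.07475.
- R. Levi, D. Ron, R. Rubinfeld (2013). Testing properties of collections of distributions. *Theory of Computing* 9.
- L. Levin (1985). One-way functions and pseudorandom generators. *STOC*.
- D. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* 63.
- V. Lungu, A. Dhir, M. van der Wilk, I. Kontoyiannis (2026). The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460.
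- K. Ray, J. Schmidt-Hieber (2018). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. arXiv:1802.03425.
- J. Seyfried, S. Sen, M. Tomamichel (2025). Testing (conditional) mutual information. arXiv:2506.03894.

## Appendix A. Deferred Proofs for the Upper Bounds

### Proof of Lemma 3

For a weight $v$, let

$$\kappa_v(x)=\sup\{|f(x)|:f\in V_k,\ \|f\|_v\le1\}.$$

This equals $|\phi(x)|$ for any $\|\cdot\|_v$-orthonormal basis $\phi$. The map $v\mapsto\kappa_v$ preserves pointwise order. For a constant weight $M$ we have $\kappa_M=\sqrt M\kappa_1$, and $\kappa_1$ is bounded. Hence

$$F(v)=\max\{g+t,\ \sqrt{t/k}\,\kappa_v\}$$

preserves order and satisfies $F(M)\le M$ for large $M$. Its iterates starting from $g+t$ increase to a weight $w$. By dominated convergence, the Gram matrices of a fixed basis of $V_k$ converge to the nonsingular Gram matrix for $w$. So the functions $\kappa$ converge pointwise, and $w=F(w)$.

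It follows that $w\ge g+t$ and $|\Phi|^2\le k/t$. Wherever $w>g+t$, we have $w=(t/k)|\phi|^2/w$. Since $\int|\phi|^2/w=Dk$, this gives $\int(w-g)\le(D+1)t$. The identity $(p-v)^2/v=p^2/v-2p+v$ and the inequality $w\ge g$ now yield (3).

Finally, $\mathbf S(p)-\mathrm{Id}=\int\Phi\Phi^\top(p-w)$ is block diagonal. The block of a cube $Q$ has Frobenius norm at most

$$\int_Q|\Phi|^2|p-w|\le\sqrt{\frac kt}\int_Q\frac{|\phi|\,|p-w|}{w}\le\sqrt{\frac{Dk}t}\Big(\int_Q\frac{(p-w)^2}w\Big)^{1/2}.$$

Summing the squares over $Q$ and using $\|\mathrm{Id}\|_F=\sqrt{Dk}$ proves (4). ∎

### Proof of Theorem 4

Let $J=\max\{0,\lfloor\log_2(c/\lambda)\rfloor\}$ and $g_0\equiv1$. At step $j=1,\dots,J$, set

$$t=2^{-j},\quad k=\lceil t^{-1/\beta}\rceil^d,\quad x_j=x+J-j+1,\quad N_j=\Big\lceil\frac{k+x_j\sqrt k}{t}\Big\rceil .$$

Let $w=\operatorname{Reg}(g_{j-1},t,k)$. From $N_j$ fresh samples $X_i$, form

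$$\hat f=\phi^\top\frac1{N_j}\sum_i\Phi(X_i),\qquad g_j=\max\{\hat f,\ w/8\}.$$

The output is $g_J$. Summing over the steps gives $\sum_jN_j\le C(2^{J(1+r)}+x2^{J(1+r/2)})$, and no samples are used if $J=0$. This is within the stated budget when $c$ is small.

Put $e_j=\|q-g_j\|_{g_j}^2$, so that $e_0\le L$. Condition on the first $j-1$ steps, and let $\tilde e=\|q-w\|_w^2$. By (3), $\tilde e\le e_{j-1}+(D+1)t$.

We have $\operatorname{tr}\mathbf S(q)\le\sqrt{Dk}\,\|\mathbf S(q)\|_F$ and $\|\mathbf S(q)\|_{\rm op}\le\|\mathbf S(q)\|_F$. By Proposition 2 and Lemma 3, with probability at least $1-e^{-x_j}$,

$$\|\hat f-\Pi q\|_w^2\le C\Big(\frac{k+x_j\sqrt k}{N_j}\big(1+\sqrt{\tilde e/t}\big)+\frac{kx_j^2}{tN_j^2}\Big)\le C\big(t+\sqrt{t\tilde e}\big).$$

Also $\|q-\Pi q\|_w^2\le Ct$, by (1) and $w\ge t$.

We claim that, pointwise,

$$\frac{(q-g_j)^2}{g_j}\le8\,\frac{(q-\hat f)^2}w+\frac16\,\frac{(q-w)^2}w .$$

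If $g_j=\hat f$ or $q\ge g_j$, then $|q-g_j|\le|q-\hat f|$, and the first term suffices. Otherwise $0\le q<g_j=w/8$. In that case the left side is at most $w/8\le\frac8{49}(q-w)^2/w$, and the second term suffices.

Integrating the claim gives

$$e_j\le C\big(t+\sqrt{t\tilde e}\big)+\tilde e/6\le\tilde e/4+Ct\le e_{j-1}/4+C2^{-j}.$$

These inequalities hold for all $j$ except with probability $\sum_je^{-x_j}\le e^{-x}$. They imply $e_J\le C2^{-J}\le C_1\lambda$. ∎

### Proof of Lemma 8

Let $H(y)=(1+y)\log(1+y)-y$ for $y\ge-1$. We have $H(y)\le y\log(1+y)$ for $y\ge0$, and $H(y)\le y^2$ for $-1\le y\le0$. Thus $H(y)\le2|y|\log(1+|y|)$ throughout.

By (2), for almost every value $a$ of $A$, the density $p_a$ vanishes almost everywhere on $\{q=0\}$. For such $a$,

$$D_{\rm KL}(p_a\|q)=\int_{q>0}q\,H(p_a/q-1).$$

Fix $x$ with $q=q(x)>0$, and let $Y=|p_A(x)-q(x)|$. Write $\mathbb E'$ for expectation given $A\in E$, and put

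$$\mu=\mathbb E'Y,\qquad v=(\mathbb E'Y^2)^{1/2},\qquad h=\mathbb E'[Y\log(1+Y/q)].$$

The quantity to be bounded is at most $2\int_{q>0}h$, and the hypothesis gives $\int v^2/w\le\gamma$.

We bound $h$ in two ways. First, $h\le v^2/q$. Second, (2) gives $\mathbb EY\le2q$, so $\mu\le2q/\pi$. If $\mu>0$, Jensen's inequality under the law reweighted by $Y/\mu$ gives

$$h\le\mu\log\Big(1+\frac{v^2}{\mu q}\Big)\le\mu\log\frac2\pi+\mu\log\Big(1+\frac{v^2}{\mu^2}\Big)\le v\log\frac{2e}\pi .$$

The last step uses $\mu\le v$ and $\log(1+z^2)\le z$. If $\mu=0$, then $h=0$.

Use the first bound where $q\ge w/2$. Elsewhere $2|q-w|/w\ge1$, and we use the second. This gives

$$h\le\frac{2v^2}w+2\log\frac{2e}\pi\cdot\frac{v\,|q-w|}w .$$

Integration and the Cauchy–Schwarz inequality complete the proof. ∎

## Appendix B. Proofs of the Lower Bounds

We may assume that $\delta\le\delta_0$ for a small constant $\delta_0<1/4$. Indeed, a constant number of repetitions reduces the error from $1/4$ to $\delta_0$. This multiplies $n$ and $m$ by a constant, and changes the claimed rates only by constant factors.

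Throughout, $\lambda=\lambda_\star$, and $u$ is an integer with $1\le u\le\ell$ that is chosen at the end. No constant depends on $u$. We repeatedly use the Cauchy–Schwarz bound

$$\mathbb P(\mathcal E)^2\le\mathbb Q(\mathcal E)\,\big(1+\chi^2(\mathbb P\|\mathbb Q)\big).\tag{8}$$

### B.1 The hard instances

Fix a smooth density $f_0$ that vanishes on $[0,1/2]^d$, and choose $L_0\ge2$ with $f_0\in\Sigma(\beta,L_0/2)$. Fix two smooth functions supported inside the unit cube:

- $\psi\ne0$ satisfies $|\psi|\le1$ and is odd under reflection through the centre.
- $\zeta$ takes values in $[0,1]$ and equals one on the concentric cube of half the side.

For a cube $R$, let $\psi_R$ and $\zeta_R$ be their copies on $R$, with the amplitude unchanged.

Split $[0,1/2]^d$ into $K$ equal cubes $Q$, called *blocks*. Split the concentric half-side cube of each block into $k/K$ equal cubes $R$, called *cells*. Each block has a label $\omega_Q\in\{0,1\}$. It is *light* if $\omega_Q=1$ and *heavy* otherwise.

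Let $C_3>1$ be a large constant and $c_1$ a small one. We use three constructions.

**I. Part (a).** Let $\rho=C_3\sqrt\epsilon$, $K=1$, $k=\lfloor c_1\rho^{-1/\beta}\rfloor^d$, $\omega\equiv1$ and $f_\omega\equiv1$.

**II. Part (b) when $\lambda<C_3\epsilon$.** Let $\rho=C_3\epsilon$, $K=1$, $k=\lfloor c_1\rho^{-1/\beta}\rfloor^d$, $\omega\equiv1$ and $f_\omega=f_0+2\rho$.

**III. Part (b) when $\lambda\ge C_3\epsilon$.** Let $\rho=C_3\epsilon$, $K=\lfloor c_1\lambda^{-1/\beta}\rfloor^d$ and $k=K\lfloor(\lambda/\rho)^{1/\beta}\rfloor^d$. The labels are independent fair bits, and

$$f_\omega=f_0+2\rho+\lambda\sum_Q(1-\omega_Q)\zeta_Q .$$

In every case $k\asymp\rho^{-r}$, and $f_\omega$ is constant on each cell. Its value $f_*$ on the cells of light blocks is $1$ in case I and $2\rho$ otherwise. For small $\epsilon$, $z_\omega=\int f_\omega$ lies in $[1,2]$. For $\theta\in[-1,1]^k$, define the densities

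$$q_\omega=\frac{f_\omega}{z_\omega},\qquad p_{\omega,\theta}=\frac1{z_\omega}\Big(f_\omega+\rho\sum_Q\omega_Q\sum_{R\subset Q}\theta_R\psi_R\Big).$$

They satisfy $|p_{\omega,\theta}/q_\omega-1|\le1/2$. The sum of the $\psi_R$ terms has Hölder norm at most $C\rho k^{1/r}\le Cc_1^\beta$, with $C$ independent of $c_1$. The same bound holds for the sum of the $\zeta_Q$ terms. Hence all these densities lie in $\Sigma(\beta,L)$ when $c_1$ and $\epsilon$ are small. In case I they are at least $1/2$.

Let $s=\lceil\epsilon^{-1-r/4}\rceil$ in case I and $s=\lceil W\lambda/\ell\rceil$ otherwise. Our goal is to prove $m\ge c\,\ell s$. Set $N=n+2us$. Substituting the parameters gives

$$\frac{s\rho^2}{f_*}\le C\sqrt k\quad\text{(I, II)},\qquad\frac{s\rho^2}\lambda\le C\sqrt k\quad\text{(III)}.\tag{9}$$

In case III we have $\lambda>\epsilon$, so (6) gives $n\le\lambda^{-1-r}$ and $W\le\lambda^{-2-r}$. The second inequality implies $\ell\le\lambda^{-r/2}\le C\sqrt K$. Also $K\to\infty$ as $\epsilon\to0$, because $\lambda\le\sqrt\epsilon$. Thus, for small $\epsilon$,

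$$N\lambda\le CK,\qquad u\le\ell\le K/8\qquad\text{(III)}.\tag{10}$$

By (9) in cases I and II, and by (10) in case III,

$$s\rho^2/f_*\le Ck.\tag{11}$$

**The causal models.** Let $A$ be uniform on $\mathcal X$. Along the first coordinate, split $\mathcal X$ into $2u$ equal *groups*, and split each group into $M$ equal *slabs*. On each slab, let $\eta(a)\in[-1,1]$ be a rescaled copy of one fixed nonzero smooth function of $a_1$ that has mean zero and vanishes near the endpoints.

Give each slab $\alpha$ an independent uniform sign vector $\sigma^\alpha\in\{\pm1\}^k$. For a set $\mathcal S$ of $u$ *active* groups, define

$$p_a=\begin{cases}p_{\omega,\,\eta(a)\sigma^\alpha}&\text{if $a$ lies in slab $\alpha$ of an active group},\\ q_\omega&\text{otherwise.}\end{cases}$$

Then $\mathbb Ep_A=q_\omega$. We consider four laws for the transcript of an algorithm, each averaged over the labels and signs.

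| Law | Observational pair | Response to $do(A=a)$ |
|---|---|---|
| $\mathbb P_{\mathcal S}$ | $B\sim p_A$ | $p_a$ |
| $\mathbb P^{\rm conf}_{\mathcal S}$ | $B\sim p_A$ | $q_\omega$ |
| $\mathbb P^\circ_{\mathcal S}$ | $B\sim q_\omega$, independent of $A$ | $p_a$ |
| $\mathbb P_\star$ | $B\sim q_\omega$, independent of $A$ | $q_\omega$ |

The first is a mixture of models with $A\to B$. The second is a mixture of confounded models, with $U$ uniform, $A=U$ and $B\sim p_U$. The last two are auxiliary. Under all four, an intervention on $B$ returns an independent uniform point, so we regard such interventions as internal randomness.

Let $\bar\omega$ be the fraction of light blocks. Since $(1+y)\log(1+y)-y\ge y^2/3$ for $|y|\le1/2$, the models in the first two rows satisfy

$$I(A;B)\ge c\,\bar\omega\rho^2/f_*,$$

where $c$ depends only on $d$ and the fixed bump functions. For large $C_3$ this exceeds $\epsilon$ whenever $\bar\omega\ge1/4$. In case III, Hoeffding's inequality and (10) give $\Pr(\bar\omega<1/4)\le e^{-K/8}\le\delta$. Consequently, an algorithm with worst-case error $\delta$ errs with probability at most $2\delta$ under each $\mathbb P_{\mathcal S}$ and each $\mathbb P^{\rm conf}_{\mathcal S}$.

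### B.2 A nonadaptive comparison

Draw $\omega$ and independent uniform sign vectors $\theta^1,\dots,\theta^u$. Given these, generate $u+1$ independent Poisson processes: a *reference* process of intensity $2Nf_\omega$, and processes of intensities $2sz_\omega p_{\omega,\theta^i}$ for $i=1,\dots,u$. Let $\mathbb Q_1$ be the joint law of the processes. Let $\mathbb Q_0$ be their law when every $\theta^i$ is replaced by zero.

**Lemma 10.** $1+\chi^2(\mathbb Q_0\|\mathbb Q_1)\le e^{Cu}$.

*Proof.* We use the identity $\mathbb E\prod_XG(X)=\exp\int(G-1)\mu$, where the product is over the points of a Poisson process of intensity $\mu$.

*Cases I and II.* Both laws factor over the $uk$ pairs consisting of a process $i\ge1$ and a cell $R$, and they agree on the rest. Fix such a pair. Under $\mathbb Q_0$ the intensity is the constant $\mu=2sf_*$. With $v=\rho\psi_R/f_*$, so that $|v|\le1/2$, the likelihood ratio of $\mathbb Q_1$ to $\mathbb Q_0$ is

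$$\Lambda=\tfrac12\prod_X(1+v(X))+\tfrac12\prod_X(1-v(X))\ \ge\ \prod_X(1-v(X)^2)^{1/2}.$$

Let $\mu'=\mu(1-v^2)^{-1/2}$ and $y=\int_R\mu'v^2$. Oddness gives $\int_R\mu'v=0$. Moreover $\int_R(\mu'-\mu)\le y$, and $y\le C/\sqrt k$ by (9). Changing the intensity from $\mu$ to $\mu'$, we bound the $\chi^2$ divergence for this pair by

$$\mathbb E_\mu\frac{(\Lambda-1)^2}\Lambda\le e^{\int_R(\mu'-\mu)}\,\mathbb E_{\mu'}(\Lambda-1)^2\le e^y(\cosh y-1)\le\frac Ck .$$

Since $1+\chi^2$ is multiplicative over independent factors, the claim follows.

*Case III.* Both laws factor over the blocks and agree outside them. Fix a block, and view the $u+1$ processes as one process on $u+1$ copies of it. Its intensity is $\nu$ if the block is heavy. If the block is light, the intensity is $\mu\le\nu$ under $\mathbb Q_0$ and $\mu+\Delta_\theta$ under $\mathbb Q_1$. Call the three laws $\mathsf H,\mathsf L_0,\mathsf L_1$, where $\mathsf L_1$ is averaged over the signs. The divergence for this block is

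$$\chi^2\Big(\frac{\mathsf H+\mathsf L_0}2\,\Big\|\,\frac{\mathsf H+\mathsf L_1}2\Big)\le\frac12\int\frac{(d\mathsf L_1-d\mathsf L_0)^2}{d\mathsf H}.$$

For Poisson laws,

$$\int \frac{dP_{\mu_1}\,dP_{\mu_2}}{dP_\nu}=\exp\int\frac{(\mu_1-\nu)(\mu_2-\nu)}\nu .$$

On every copy of a cell, $\mu$ and $\nu$ are constant and $\Delta_\theta$ integrates to zero. With $\theta'$ an independent copy of the signs, we therefore get

$$\int\frac{(d\mathsf L_1-d\mathsf L_0)^2}{d\mathsf H}=e^{\int(\mu-\nu)^2/\nu}\Big(\mathbb Ee^{\int\Delta_\theta\Delta_{\theta'}/\nu}-1\Big)\le e^{\int\nu}\big((\cosh y)^{uk/K}-1\big).$$

Here $y=2s\rho^2\int\psi_R^2/(2\rho+\lambda)\le C/\sqrt k$ by (9). By (10), $\int\nu\le CN\lambda/K\le C$ and $u\le K$. Using $\cosh y\le e^{y^2/2}$, the divergence for one block is at most $Cu/K$. Multiplying over the $K$ blocks finishes the proof. ∎

### B.3 Adaptive interventions

**Lemma 11.** Consider a procedure that uses at most $n+us$ observational samples and at most $us$ interventions. If an event $\mathcal E$ of its transcript has $\mathbb P_\star(\mathcal E)\ge1/4$, then $\mathbb P^\circ_{\mathcal S}(\mathcal E)\ge e^{-Cu}$ for some $\mathcal S$. The constant does not depend on $M$.

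*Proof.* In every run, at least $u$ of the $2u$ groups receive at most $s$ interventions each. Let $\mathcal E_{\mathcal S}$ be the event that $\mathcal E$ occurs and every group in $\mathcal S$ receives at most $s$ interventions. There are at most $4^u$ choices of $\mathcal S$, so some fixed $\mathcal S$ has $\mathbb P_\star(\mathcal E_{\mathcal S})\ge4^{-u-1}$.

We simulate the procedure from the Poisson data. Order the points of each process at random. Abort unless the reference process has at least $N$ points and each other process has at least $s$. Given the labels and signs, each of these $u+1$ independent requirements holds with probability at least $1/2$, by Chebyshev's inequality. Given also the counts, the ordered points of each process are i.i.d.

Generate the observational values of $A$ uniformly. Use reference points for the observational values of $B$ and for interventions in inactive groups.

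For the active groups, draw an independent uniform sign vector $\tau^\alpha$ for each slab. Answer an intervention at $a$, in slab $\alpha$ of the $i$-th active group, as follows.

1. Take the next point $X$ of process $i$. Abort if $s$ of its points have already been used.
2. Draw a fresh random sign $\xi$ with mean $\eta(a)$.
3. If $X$ lies in a cell $R$ with $\xi\tau^\alpha_R=-1$, return its reflection through the centre of $R$. Otherwise return $X$.

Reflection preserves $f_\omega$ and reverses $\psi_R$. Under $\mathbb Q_0$, the answer therefore has density $q_\omega$. Under $\mathbb Q_1$, it has density $p_{\omega,\eta(a)\sigma^\alpha}$ with $\sigma^\alpha_R=\tau^\alpha_R\theta^i_R$. These vectors $\sigma^\alpha$ are independent and uniform, as required.

The simulation thus ends without aborting and in $\mathcal E_{\mathcal S}$ with probability at least $2^{-u-1}4^{-u-1}$ under $\mathbb Q_0$. Under $\mathbb Q_1$ it does so with probability at most $\mathbb P^\circ_{\mathcal S}(\mathcal E)$. Now apply (8) and Lemma 10. ∎

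### B.4 Proof of the lower bounds in Theorem 6

Suppose that an $(n,m)$-algorithm with $m\le us$ has error at most $\delta$. Let $\mathcal D$ be the event that the $n$ observed values of $A$ lie in distinct slabs. Choose $M$ so large that $\Pr(\mathcal D)\ge7/8$. On $\mathcal D$, independence of the sign vectors gives

$$\mathbb E_\sigma\prod_{t=1}^np_{a_t}(b_t)=\prod_{t=1}^nq_\omega(b_t).\tag{12}$$

In particular, $\mathbb P^{\rm conf}_{\mathcal S}$ and $\mathbb P_\star$ agree on $\mathcal D$. Let $\mathcal E$ be the event that $\mathcal D$ holds and the output is not $A\to B$. Then $\mathbb P_\star(\mathcal E)\ge7/8-2\delta\ge1/4$. By Lemma 11, $\mathbb P^\circ_{\mathcal S}(\mathcal E)\ge e^{-Cu}$ for some $\mathcal S$.

It remains to pass from $\mathbb P^\circ_{\mathcal S}$ to $\mathbb P_{\mathcal S}$. By (12), the labels and the observational data have the same joint law on $\mathcal D$ under both. Condition on them.

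Under $\mathbb P^\circ_{\mathcal S}$, the signs remain independent and uniform. Under $\mathbb P_{\mathcal S}$, each likelihood factor $p_{a_t}(b_t)$ involves at most one sign. The signs thus remain independent, and at most one per slab is biased. Couple the two sign arrays so that they differ in at most one coordinate per slab, and condition on both arrays.

For every $a$, the two response densities $p_a^\circ$ and $p_a$ now differ on at most one cell. By (11),

$$\chi^2(p_a^\circ\|p_a)\le\frac{C\rho^2}{f_*k}\le\frac Cs .$$

This bound is uniform in $a$. Integrating out the responses from last to first shows that the two conditional transcript laws satisfy $1+\chi^2\le(1+C/s)^m\le e^{Cu}$.

Apply (8) conditionally and average using Jensen's inequality. For a constant $C_4\ge1$, we obtain

$$2\delta\ge\mathbb P_{\mathcal S}(\mathcal E)\ge e^{-Cu}\,\mathbb P^\circ_{\mathcal S}(\mathcal E)^2\ge e^{-C_4u}.$$

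Choose $u=\lfloor\ell/(2C_4)\rfloor$, which is at least one when $\delta_0$ is small. Then $2\delta\ge\sqrt\delta$, contradicting $\delta<1/4$. Hence $m>us\ge c\,\ell s$. This proves (a) by case I, and (b) by cases II and III. ∎

### B.5 Proof of the lower bounds in Theorem 7

Use the constructions with the parameters for $n=0$, and take $M=1$. The joint density $p_a(b)$ differs from $q_\omega(b)$ by a sum of smooth bumps with disjoint supports. The Hölder norm of this sum on $[0,1]^{2d}$ is at most $C\rho\max\{u,k^{1/d}\}^\beta$. If $\ell\le\epsilon^{-1/(3\beta)}$, this is at most $Cc_1^\beta+C\epsilon^{1/6}$. The joint density then belongs to $\Sigma(\beta,L)$ for small $c_1$ and $\epsilon$.

Suppose that an algorithm with error at most $\delta$ uses at most $us$ samples in total. One of the following cases holds.

*Under $\mathbb P_\star$, the output differs from $A\to B$ with probability at least $1/2$.* Replace each observational sample by an intervention at a uniform value of $A$. The law under $\mathbb P_\star$ is unchanged. The modified procedure behaves under $\mathbb P^\circ_{\mathcal S}$ exactly as the original does under $\mathbb P_{\mathcal S}$. By Lemma 11, the original errs with probability at least $e^{-Cu}$ under some $\mathbb P_{\mathcal S}$.

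*Under $\mathbb P_\star$, the output is $A\to B$ with probability at least $1/2$.* Make the same replacement, and also answer each of the algorithm's own interventions on $A$ with the $B$-coordinate of a fresh observational sample. The law under $\mathbb P_\star$ is again unchanged. The modified procedure behaves under $\mathbb P^\circ_{\mathcal S}$ exactly as the original does under $\mathbb P^{\rm conf}_{\mathcal S}$. By Lemma 11, the original errs with probability at least $e^{-Cu}$ under some $\mathbb P^{\rm conf}_{\mathcal S}$.

In both cases $2\delta\ge e^{-Cu}$. Choosing $u$ as in Section B.4 gives a contradiction, so the total number of samples is at least $c\,\ell s$. ∎
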